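# A structural limit to closed-form pole assignment by static output feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The poles of a generic plant with $n$ states, $m$ inputs and $p$ outputs can be assigned by static output feedback whenever $n<mp$. We ask when the gain can be written, as in Ackermann's formula, as a rational function of the plant and of the coefficients of the desired characteristic polynomial. For $m\le p$, we prove that such a formula, of any degree, can exist only if $n\le 70\max\{p\sqrt m,(mp)^{7/8}\}$. These formulas therefore cover a vanishing fraction of the solvable range as $m$ grows. For $p\ge m^3$, the largest order that admits one is $p\sqrt m$ up to absolute constants. The same upper bound holds for formulas that are rational in the individual eigenvalues, unless they hide more than half of the closed-loop modes from some combination of the outputs or of the inputs. The proof rests on a symplectic form that has no poles along families of gains with a common spectrum.

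## 1 Introduction

Pole assignment by state feedback is solved in closed form. Ackermann's formula [1] expresses the gain rationally in the plant and in the coefficients of the desired polynomial, and Moore's parameterization [14] accounts for the freedom in the eigenvectors. Garone, Ntogramatzidis and Padula [7] showed that the design remains constructive when the modes must also be distributed over the output components. Their tools are Radó's theorem and a lemma of Kimura [10].

Kimura's lemma was devised for static output feedback, where the picture is less complete. With $m$ inputs and $p$ outputs, his eigenvector method assigns the spectrum of a generic plant of order $n\le m+p-1$. For $m\le p$, Söylemez and Munro [17] assign $\min\{n,\sum_{i=1}^m\lfloor p/i\rfloor\}$ poles by linear algebra. Solutions exist in a much wider range: generically, there is a real gain if $n<mp$ [19, 16] and a complex one if $n\le mp$ [3]. These existence proofs rely on the implicit function theorem or on intersection theory, and give no exact formula.

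The question of computing such gains by rational operations goes back to [2]. It was studied in [4] for $n=mp$, where there are finitely many solutions and Galois theory applies. For smaller $n$ the solutions form a variety of dimension $mp-n$, and a formula is free to select any point of it. Recent hardness results for output feedback stabilization [12, 13] concern worst-case plants and do not address this generic question.

In this paper we show that, for $m\le p$, a formula rational in the plant and in the desired coefficients requires
$$n\le 70\max\{p\sqrt m,\ (mp)^{7/8}\}. \tag{1}$$
The right-hand side is at most $70\,m^{-1/4}\,mp$. Thus, for large $m$, the problem is solvable but has no such formula in almost all of the range $n<mp$. The constant is large, so the result concerns orders of magnitude. A construction with $n=p\lfloor\sqrt m/6\rfloor$ shows that (1) has the right order when $p\ge m^3$.

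The proof also gives a role to the distribution of the modes. In the state-to-output decoupling of [7], each mode is hidden from all output components but at most one. We prove that a formula rational in the individual eigenvalues can violate (1) only by hiding more than half of the modes from some output combination or input direction. A formula in the coefficients treats all modes alike, and so cannot do this.

We differentiate a hypothetical formula with respect to the plant, in the spirit of the variational method of Ein and Voisin [5, 18]. The use of a two-form against rational curves goes back to Mumford [15]. Our form is a Kirillov–Kostant form. Its additivity and its lack of poles are close in spirit to results on the Sklyanin bracket [8] and on the global nilpotent cone [11]. We prove the versions that we need directly, by realization theory.

**Notation.** We write $N=m+p$. The annihilator of a subspace $\mathcal U$ is $\mathcal U^\perp$. The distance between two subspaces is
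$$\operatorname{dist}(\mathcal U,\mathcal V)=\dim(\mathcal U+\mathcal V)-\dim(\mathcal U\cap\mathcal V),$$
and it equals $\operatorname{dist}(\mathcal U^\perp,\mathcal V^\perp)$. The algebraic closure of a field $\mathbb F$ is $\overline{\mathbb F}$. All fields have characteristic zero.

## 2 Problem statements

Consider the plant $\dot x=Ax+Bu$, $y=Cx$, with $n$ states, $m$ inputs and $p$ outputs, under the feedback $u=Ky$. Since the plant can be transposed, we assume $m\le p$ throughout. The gain must satisfy
$$\det(sI-A-BKC)=\varphi(s),\qquad \varphi(s)=s^n+a_1s^{n-1}+\dots+a_n=\prod_{j=1}^n(s-\lambda_j). \tag{2}$$

**Definition 1.** A *coefficient formula* is a matrix $K$ of rational functions of $(A,B,C,a_1,\dots,a_n)$ that satisfies (2) identically. An *eigenvalue formula* is a matrix of rational functions of $(A,B,C,\lambda_1,\dots,\lambda_n)$ that satisfies (2) identically.

Complex constants are allowed, the degrees are unrestricted, and the formula need only be defined for generic data. Every coefficient formula is an eigenvalue formula.

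Given an eigenvalue formula, let $x_j$ and $w_j$ be right and left eigenvectors of $A+BKC$ for $\lambda_j$, over the field of rational functions of the data.

**Definition 2.** The formula *hides modes* if there is a set $J$ of more than $n/2$ indices such that the vectors $Cx_j$, $j\in J$, have rank less than $p$, or the vectors $w_jB$, $j\in J$, have rank less than $m$.

In other words, more than half of the modes are unobservable from some nonzero output combination, or uncontrollable from some nonzero input direction.

**Problem 1.** Bound the orders $n$ that admit a coefficient formula, or an eigenvalue formula that does not hide modes.

**Problem 2.** Determine whether the order of magnitude of this bound is attained.

## 3 Geometric preliminaries

### 3.1 Heights of rational subspaces

Let $\Bbbk$ be a field and let $\mathcal U\subseteq\Bbbk(t)^N$ be a subspace. Its *height* $h(\mathcal U)$ is the sum of the degrees of a minimal polynomial basis. We use the following facts from [6].

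- We have $h(\mathcal U)=h(\mathcal U^\perp)$.
- The height is at most the sum of the degrees of any polynomial spanning set. It equals the largest degree of the Plücker coordinates, taken polynomial and coprime.
- Let $\mathcal N_\sigma(\mathcal U)$ be the $\Bbbk$-space of polynomial rows of degree less than $\sigma$ that annihilate $\mathcal U$. Then
$$\dim\mathcal N_\sigma(\mathcal U)\ge\sigma(N-\dim\mathcal U)-h(\mathcal U), \tag{3}$$
with equality if these rows span $\mathcal U^\perp$.

We also identify $\mathcal U$ with the corresponding subbundle of the trivial bundle on $\mathbb P^1$, whose degree is $-h(\mathcal U)$.

### 3.2 A two-form on polynomial matrices

Let $\mathbb F$ be a field with two derivations $\partial,\partial'$, extended to $\overline{\mathbb F}$. An element killed by both is called a *constant*. Differential forms are taken over the constants.

Let $E$ be a square matrix with constant eigenvalues $\mu_i$. Choose $g$ such that $g^{-1}Eg$ is upper triangular, and put
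$$\alpha(E)=\operatorname{tr}(E\,dg\,g^{-1}).$$
Replacing $g$ by $gu$, with $u$ upper triangular, adds the closed form $\sum_i\mu_i\,du_{ii}/u_{ii}$. Permuting the columns of $g$ changes nothing. By the Bruhat decomposition, $\alpha(E)$ is therefore independent of $g$ modulo closed forms. Modulo closed forms,
$$\alpha(TET^{-1})=\alpha(E)+\operatorname{tr}(E\,T^{-1}dT), \tag{4}$$
and $\alpha$ of a block triangular matrix is the sum of its values on the diagonal blocks.

Fix a constant $s_0$. A square polynomial matrix $Z(s)$ is *admissible* if $D=Z(s_0)$ is constant and invertible and the roots of $\det Z$ are constants. Choose a realization
$$Z(s_0+1/z)=D+H(zI-E_0)^{-1}G$$
with $E_0$ nilpotent, and let $E=E_0-GD^{-1}H$. The eigenvalues of $E$ are $0$ or $1/(\lambda-s_0)$ with $\det Z(\lambda)=0$, so they are constants. Define
$$\beta(Z)=d\Big(\alpha(E)-\alpha(E_0)+\operatorname{tr}(D^{-1}H\,dG)\Big)(\partial,\partial').$$

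**Lemma 1.** *The value $\beta(Z)$ does not depend on the realization, and $\beta(Z_1Z_2)=\beta(Z_1)+\beta(Z_2)$ for admissible $Z_1,Z_2$.*

*Proof.* By (4), a change of basis $T$ adds $-\operatorname{tr}(GD^{-1}HT^{-1}dT)$ to $\alpha(E)-\alpha(E_0)$. It adds the opposite quantity to the third term.

In a Kalman decomposition, $E_0$ and $E$ are block triangular. The uncontrollable and unobservable diagonal blocks are the same in both, and the third term involves only the minimal part. Since minimal realizations are similar, the first claim follows.

For the product, use the series connection
$$E_0=\begin{bmatrix}E_{0,1}&G_1H_2\\0&E_{0,2}\end{bmatrix},\quad G=\begin{bmatrix}G_1D_2\\G_2\end{bmatrix},\quad H=\begin{bmatrix}H_1&D_1H_2\end{bmatrix},\quad D=D_1D_2.$$
Here $E$ is block lower triangular with diagonal blocks $E_1,E_2$. Each of the three terms is thus additive. ∎

Let $v$ be a discrete valuation on $\mathbb F$, with valuation ring $\mathcal O$ and residue characteristic zero. A derivation is *bounded* if $v(\partial f)\ge v(f)$ for all $f$. Boundedness persists in finite extensions. Indeed, after completion, such an extension is an unramified one followed by the extraction of a root of a uniformizer.

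**Lemma 2.** *Let $\partial,\partial'$ be bounded. Let $\mathbb F_1\subseteq\mathbb F$ be a subfield and $\mathcal O_1=\mathcal O\cap\mathbb F_1$. Suppose that $s_0\in\mathcal O$ has residue transcendental over the residue field of $\mathcal O_1$. If $Z\in\mathcal O_1[s]^{m\times m}$ is admissible and $\det Z$ has constant coefficients, then $\beta(Z)\in\mathcal O$.*

*Proof.* First consider any admissible $Z\in\mathcal O[s]^{m\times m}$ with $Z(s_0)\in GL_m(\mathcal O)$. It has a realization with $E_0,H$ constant and all matrices integral. Then $E$ is integral. After a finite extension, $E$ is triangularized by an integral matrix with integral inverse. Hence $\beta(Z)\in\mathcal O$.

In general, let $\kappa$ be a coefficient of $\det Z$ of least valuation. If $\kappa$ is a unit, so is $\det Z(s_0)$, and we are done. Otherwise let $e$ be the order of $\kappa$ in $\mathcal O_1$ and adjoin $\tau=\kappa^{1/e}$. This extension of $\mathbb F_1$ is unramified, so we may assume that $\mathcal O_1$ has a constant uniformizer $\tau$.

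Starting from $Z_0=Z$, factor $Z_{i-1}=U_iT_iZ_i$ as follows. Let $r<m$ be the normal rank of $Z_{i-1}$ modulo $\tau$. By lifting elementary row operations, choose $U_i\in GL_m(\mathcal O_1[s])$ such that the last $m-r$ rows of $U_i^{-1}Z_{i-1}$ vanish modulo $\tau$. Put $T_i=\operatorname{diag}(I_r,\tau I_{m-r})$. After finitely many steps, say $q$, the polynomial $\det Z_q$ is nonzero modulo $\tau$.

Because the residue of $s_0$ is transcendental,
$$U_i(s_0)T_i\,\mathcal O^m=Z_{i-1}(s_0)\mathcal O^m+\tau\mathcal O^m.$$
With $Q_i=U_1T_1\cdots U_iT_i$, induction gives
$$Q_i(s_0)\mathcal O^m=Z(s_0)\mathcal O^m+\tau^i\mathcal O^m.$$
This lattice is generated by constant vectors, so it has a constant basis matrix $D_i$. Let $g_i=D_i^{-1}Q_i(s_0)\in GL_m(\mathcal O)$, with $D_0=g_0=I$. Then
$$Z(s)=\prod_{i=1}^q\Big(\big[g_{i-1}U_i(s)U_i(s_0)^{-1}g_{i-1}^{-1}\big]\,\big[D_{i-1}^{-1}D_i\big]\Big)\cdot g_qZ_q(s).$$
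The first bracket is integral and unimodular, and equals $I$ at $s_0$. The last factor is integral, and its value at $s_0$ is the constant matrix $D_q^{-1}Z(s_0)\in GL_m(\mathcal O)$. Both are covered by the first paragraph. The second bracket is constant and has $\beta=0$. Lemma 1 concludes the proof. ∎

We now compute $\beta$. Let $\nu_1,\dots,\nu_m$ be positive integers with sum $n$ that differ by at most one. Let $Z$ have row degrees at most $\nu_i$, and let $\det Z$ have $n$ distinct roots $\lambda_j$. For a polynomial matrix $\Theta$ with row degrees less than $\nu_i$, let $\theta_j$ be the residue of $Z^{-1}\Theta$ at $\lambda_j$. Define the alternating form
$$\omega_Z(\Theta,\Theta')=\sum_{i\ne j}\frac{\operatorname{tr}(\theta_i\theta_j')}{\lambda_j-\lambda_i}. \tag{5}$$
Let $\mathcal T_Z$ be the space of those $\Theta$ for which $\operatorname{tr}(Z^{-1}\Theta)=0$.

**Lemma 3.** *(a) If $Z$ is admissible, $\partial Z=(s-s_0)\Theta$ and $\partial'Z=(s-s_0)\Theta'$, then $\beta(Z)=\omega_Z(\Theta,\Theta')$.*

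*(b) The radical of $\omega_Z$ on a subspace $\mathcal T\subseteq\mathcal T_Z$ has dimension at most $m^2+nm-\dim\mathcal T$.*

*Proof.* Use the realization of order $n$ in which $(H,E_0)$ is a Brunovsky pair. It has a basis $e_{i,l}$, $1\le l\le\nu_i$, with $E_0e_{i,l}=e_{i,l-1}$ and $e_{i,0}=0$, and $H$ reads the coordinates along the vectors $e_{i,1}$. The matrix $G$ contains the Taylor coefficients of $Z$ at $s_0$, and $E$ has the eigenvalues $\mu_j=1/(\lambda_j-s_0)$.

The variations $\delta Z=(s-s_0)\Theta$ correspond bijectively to the matrices $\delta E=-\delta G\,D^{-1}H$, that is, to the matrices vanishing on $\ker H$. Moreover,
$$Z^{-1}\delta Z=D^{-1}H(zI-E)^{-1}\delta G, \tag{6}$$
and this function of $z$ has residue $-\mu_j\theta_j$ at $\mu_j$.

(a) Since $H$ and $E_0$ are constant, $\beta(Z)=d\alpha(E)(\partial,\partial')$. Choose $g$ diagonalizing $E$. In the eigenbasis, $(\delta E)_{ij}=(g^{-1}\partial g)_{ij}(\mu_j-\mu_i)$, and therefore
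$$\beta(Z)=\sum_{i\ne j}\frac{(\delta E)_{ij}(\delta'E)_{ji}}{\mu_i-\mu_j}. \tag{7}$$
By (6), the numerator equals $\mu_i\mu_j\operatorname{tr}(\theta_i\theta_j')$. The denominator equals $\mu_i\mu_j(\lambda_j-\lambda_i)$. Thus the sums (5) and (7) coincide.

(b) Take any $s_0$ that is not a root. By (6), $\Theta\in\mathcal T_Z$ exactly when $\delta E$ has zero diagonal in the eigenbasis, that is, when $\delta E=[Y,E]$ for some $Y$. On $\mathcal T_Z$, the sum (7) then equals $-\operatorname{tr}(Y\delta'E)$.

Suppose $\delta E$ is in the radical on $\mathcal T_Z$. Then $Y$ is trace-orthogonal to all commutators $[Y',E]$ that vanish on $\ker H$. After subtracting a matrix that commutes with $E$, we may therefore assume $HY=0$. Since $\delta E$ vanishes on $\ker H$, we get $YE_0=E_0Y$ on $\ker H$.

Hence $Y$ is determined by the $m$ vectors $y_i=Ye_{i,\nu_i}$, and $HE_0^ly_i=0$ for $l<\nu_i$. So $y_i$ lies in the span of the $e_{i',l}$ with $l>\nu_i$, which has dimension at most $m$. The radical on $\mathcal T_Z$ thus has dimension at most $m^2$. Restriction to $\mathcal T$ increases it by at most $\dim\mathcal T_Z-\dim\mathcal T$. ∎

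## 4 Solution of Problem 1

Suppose that an eigenvalue formula exists and does not hide modes. Put
$$\gamma=mN/n.$$
For a fixed plant, $K$ determines $\varphi$. Hence $n\le mp$ and $\gamma\ge1$.

Let the entries of $A_0,B,C,F$ be indeterminates. Put $\Bbbk=\mathbb C(A_0,B,C,F)$ and $A=A_0+BF$. Then $(A,B,C)$ is a generic plant, and the partial derivatives with respect to its entries extend to $\Bbbk$. The controllability indices $\nu_i$ of $(A_0,B)$ differ by at most one.

Take a column reduced coprime fraction $(sI-A_0)^{-1}B=\Psi(s)M(s)^{-1}$. The map $f\mapsto\Psi(s)^\top f$ is an isomorphism from $\Bbbk^n$ onto the polynomial vectors with $i$-th entry of degree less than $\nu_i$; see [9, Chapter 6]. Define
$$P(s)=\begin{bmatrix}(M-F\Psi)^\top&-(C\Psi)^\top\end{bmatrix},\qquad X=\begin{bmatrix}I_m\\K^\top\end{bmatrix}.$$
Then $P$ has row degrees $\nu_i$, and $\det P(s)X$ is a nonzero multiple of $\varphi(s)$.

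We restrict the formula to the curve $\lambda_j=t^{q^j}$, where $q$ is a large integer. This substitution is injective on polynomials in $\lambda$ over $\Bbbk$ of degree less than $q$ in each variable. For large $q$, therefore:

- $K$ remains defined;
- the rank conditions excluding the hiding of modes remain true;
- every affine relation over $\Bbbk$ between the entries of $K$ on the curve holds identically in $\lambda$.

Let $\mathbb K=\Bbbk(t)$ and $\mathcal G=\operatorname{im}X\subseteq\mathbb K^N$. Derivations of $\Bbbk$ are extended by $\partial t=0$, so they kill the $\lambda_j$.

An *enclosure* is a pair of subspaces $\mathcal S^-\subseteq\mathcal G\subseteq\mathcal S^+$ of $\mathbb K^N$. Its *width* is $\dim\mathcal S^+/\mathcal S^-$, and its *height* is the larger of $h(\mathcal S^-)$ and $h(\mathcal S^+)$. We will lower the height repeatedly while keeping the width bounded, until the following lemma is contradicted.

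**Lemma 4.** *If there is an enclosure of height zero and width at most $d$, then $n\le d^2/4$.*

*Proof.* Both subspaces are defined over $\Bbbk$. The two inclusions are then affine relations between the entries of $K$, so they hold identically in $\lambda$. Thus $\operatorname{im}X$ lies in a Grassmannian over $\Bbbk$ of dimension at most $d^2/4$. It also determines the $n$ algebraically independent coefficients of $\varphi$. ∎

### 4.1 From an enclosure to a nearby subspace

**Lemma 5.** *Let $n\ge2m$, $2\le d\le m$ and $d^4\le mN$. If there is an enclosure of height $h$ and width at most $d$, then there is a subspace $\mathcal U\subseteq\mathbb K^N$ with*
$$\operatorname{dist}(\mathcal U,\mathcal G)\le44\gamma,\qquad h(\mathcal U)\le 8(N+d^3)h/n.$$

*Proof. Step 1: a family of solutions defined over a small field.* Complete a minimal basis $X^-$ of $\mathcal S^-$ to a basis $[X^-\ \ Y]$ of $\mathcal S^+$, using columns of a minimal basis of $\mathcal S^+$. The $m$-dimensional subspaces between $\mathcal S^-$ and $\mathcal S^+$ are the images of the matrices $X_\xi=[X^-\ \ Y\xi]$. They form a Grassmannian of dimension at most $d^2/4$. On it, consider the equations
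$$\varphi(0)\det P(s)X_\xi=\varphi(s)\det P(0)X_\xi,\qquad s\in\mathbb C. \tag{8}$$
Let $\Phi$ be an irreducible component, over $\overline{\mathbb K}$, of their solution set that contains $\mathcal G$. On $\Phi$ we have
$$\det P(s)X_\xi=\kappa(\xi)\varphi(s),\qquad \kappa(\xi)=\det P(0)X_\xi/\varphi(0).$$
The open set $\Phi^\circ=\{\kappa\ne0\}$ contains $\mathcal G$.

On an irreducible variety that strictly contains $\Phi$, equation (8) fails for all but finitely many $s$. Imposing the equations one at a time, we can thus lower the dimension of all components that strictly contain $\Phi$. Hence $\Phi$ is already a component of the set defined by at most $d^2/4$ values of $s$. Let $S$ consist of these values and $0$, so that $|S|\le d^2/2$.

For $s\in S$, the function $\xi\mapsto\det P(s)X_\xi$ is a decomposable linear form in the Plücker coordinates of $\xi$. Its coefficients are polynomials in $t$ of degree at most $2h$. If nonzero, it is determined by one coefficient and by a subspace of height at most $2h$ in a space of dimension at most $d$.

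Form a list of polynomials in $\Bbbk[t]$. It contains the entries of $[X^-\ \ Y]$ and, for each $s\in S$, that coefficient and the entries of a minimal basis of that subspace. The length $\rho$ of the list and the sum $\eta$ of the degrees of its nonzero members satisfy
$$\rho\le N(m+d)+d^4\le3mN,\qquad \eta\le2(N+d^3)h.$$
Let $\mathbb E\subseteq\mathbb K$ be generated by the list over $\mathbb C(t)$. Then $\Phi$ and $\kappa$ are defined over $\overline{\mathbb E}$.

*Step 2: variations of the plant.* Let $s_0$ be a new indeterminate and $\mathbb L=\Bbbk(s_0)(t)$. Consider the $m\times N$ matrices $\Delta(s)$ over $\mathbb L[s]$ with row degrees at most $\nu_i-2$. By stacking coefficients, identify them with $\mathbb L^{n_0\times N}$, where $n_0=n-m$.

For each $\Delta$, a unique $\mathbb L$-linear combination $\partial_\Delta$ of the partial derivatives in $F$ and $C$ satisfies
$$\partial_\Delta P(s)=(s-s_0)\Delta(s).$$
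Let $\mathcal D$ be the space of $\Delta$ such that $\partial_\Delta$ kills the list, and hence $\overline{\mathbb E}$. A polynomial of degree $e$ in the list imposes one linear equation on $\Delta$, with coefficients of degree at most $e$ in $t$. Therefore
$$\operatorname{codim}\mathcal D\le\rho,\qquad h(\mathcal D)\le\eta.$$

Let $\Delta,\Delta'\in\mathcal D$. At a point of $\Phi^\circ$ whose coordinates $\xi$ are constants for $\partial_\Delta,\partial_{\Delta'}$, the matrix $Z=PX_\xi$ is admissible and $\det Z=\kappa\varphi$ has constant coefficients. In particular $\Delta X_\xi\in\mathcal T_Z$. The points over $\overline{\mathbb E}$ are dense, so this inclusion holds on all of $\Phi^\circ$. The expression
$$b_\xi(\Delta,\Delta')=\omega_{PX_\xi}(\Delta X_\xi,\Delta'X_\xi)$$
does not depend on the basis of $\operatorname{im}X_\xi$, and it is a regular function on $\Phi^\circ$. At constant points it equals $\beta(PX_\xi)$, by Lemma 3(a).

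*Step 3: $b_\xi$ does not depend on $\xi$.* Any two points of $\Phi^\circ(\overline{\mathbb E})$ lie on the image in $\Phi$ of a smooth irreducible projective curve $\Gamma$ over $\overline{\mathbb E}$. The function $b_\xi$ on $\Gamma$ can have poles only where $\kappa$ vanishes, and these points are defined over $\overline{\mathbb E}$.

Expand at such a point in a local parameter $\tau\in\overline{\mathbb E}(\Gamma)$. Let the derivations act coefficientwise on $\overline{\mathbb L}((\tau))$. They are bounded, and the coordinates $\xi$ are constants. Scale $X_\xi$ to be integral and apply Lemma 2 with $\mathbb F_1=\overline{\mathbb K}((\tau))$. It shows that there is no pole.

Thus $b_\xi$ takes a single value on $\Gamma$ and, by density, on $\Phi^\circ$. Denote this value by $b(\Delta,\Delta')$. Evaluation at $\mathcal G$ shows that it belongs to $\mathbb L$.

*Step 4: $b$ has no poles in $t$.* Let $v$ be a place of $\mathbb L$ over $\Bbbk(s_0)$, possibly at infinity. Let $\Delta,\Delta'\in\mathcal D$ be integral at $v$. We show that $b(\Delta,\Delta')$ is integral. We evaluate it at a point $\xi\in\Phi^\circ(\overline{\mathbb E})$, extending $v$ to $\mathbb L(\xi)$.

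If $v$ is trivial on $\mathbb E$, then $X_\xi$ and the $\lambda_j$ are integral, while $\kappa$ and the differences $\lambda_i-\lambda_j$ are units. The claim follows from (5).

Otherwise, there is $f=u\pi^e\in\mathbb E$ with $u$ a unit, $\pi$ a uniformizer of $\mathbb L$ and $e\ne0$. The derivation $\partial=\partial_\Delta$ preserves the valuation ring of $\mathbb L$, and
$$0=\partial f/f=\partial u/u+e\,\partial\pi/\pi.$$
So $\partial\pi/\pi$ is integral and $\partial$ is bounded. The same holds for $\partial_{\Delta'}$. Since $v$ is nontrivial on $\mathbb K$, the residue field of $\mathbb F_1=\mathbb K(\xi)$ is algebraic over $\Bbbk$, and $s_0$ is transcendental over it. After scaling $X_\xi$, Lemma 2 proves the claim.

Hence $b$ is a morphism from the bundle $\mathcal D$ to its dual. Let $\mathcal D_0$ be its radical. The bundle $\mathcal D/\mathcal D_0$ injects into its own dual, so its degree is nonpositive. It follows that
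$$h(\mathcal D_0)\le h(\mathcal D)\le\eta. \tag{9}$$

*Step 5: construction of $\mathcal U$.* Evaluated at $\mathcal G$, the form $b$ is the pullback of $\omega_{PX}$ from the space $\mathcal DX=\{\Delta X:\Delta\in\mathcal D\}$. This space has dimension between $n_0m-\rho$ and $n_0m$. Using Lemma 3(b) for the second inequality, we obtain
$$\operatorname{codim}\mathcal D_0\le\rho+n_0m,\qquad \dim\mathcal D_0X\le\rho+2m^2. \tag{10}$$

For $1\le i\le n_0$, let $\mathcal R_i$ be the space of $i$-th rows of those elements of $\mathcal D_0\subseteq\mathbb L^{n_0\times N}$ whose first $i-1$ rows vanish. Put $\mathcal U_i=\mathcal R_i^\perp$. The $\mathcal R_i$ are the saturations of the graded pieces of a filtration of $\mathcal D_0$, so
$$\sum_ih(\mathcal U_i)\le h(\mathcal D_0),\qquad \sum_i\dim\mathcal U_i=\operatorname{codim}\mathcal D_0,\qquad \sum_i\dim\mathcal R_iX\le\dim\mathcal D_0X.$$
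Moreover, $\operatorname{dist}(\mathcal U_i,\mathcal G)=\dim\mathcal U_i-m+2\dim\mathcal R_iX$. By (10), these distances add up to at most $3\rho+4m^2\le11mN$. By (9), the heights add up to at most $\eta$.

For some $i$, both quantities are at most twice their averages. Since $n_0\ge n/2$, this $\mathcal U_i$ satisfies the two required bounds. Specializing $s_0$ to a general complex number gives a subspace of $\mathbb K^N$ that satisfies them as well. ∎

### 4.2 From a nearby subspace to an enclosure

The distribution of the modes enters only in the next lemma.

**Lemma 6.** *Let $\ell$ be an integer with $1\le\ell\le m$ and $n\ge4\ell N$. If $\operatorname{dist}(\mathcal U,\mathcal G)\le\ell$, then there is an enclosure of width at most $26\gamma\ell$ and height at most $26\gamma\,h(\mathcal U)$.*

*Proof.* For $\Delta=[\Delta_1\ \ \Delta_2]\in\mathbb K^{n\times N}$, let $\partial$ be the linear combination of partial derivatives for which
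$$\partial A=B\Delta_1^\top,\qquad \partial B=0,\qquad \partial C=\Delta_2^\top.$$
Since $\partial\lambda_j=0$, we have $w_j\,\partial(A+BKC)\,x_j=0$, that is,
$$x_j^\top\Delta X(w_jB)^\top=-\,w_jB\,(\partial K)\,Cx_j,\qquad j=1,\dots,n. \tag{11}$$

Suppose that $\partial$ kills a fixed minimal basis of $\mathcal U$. The map $\mathcal G\to\mathbb K^N/\mathcal G$ induced by $\partial$ has matrix $\partial K^\top$, and it sends $\mathcal G\cap\mathcal U$ into $(\mathcal G+\mathcal U)/\mathcal G$. Such maps form a space of dimension at most $\ell N$. Hence the vector of left-hand sides of (11) lies in a fixed subspace $\mathcal W\subseteq\mathbb K^n$ with $\dim\mathcal W\le\ell N\le n/4$.

Let $\sigma=\lfloor h(\mathcal U)/\ell\rfloor+1$, and restrict $\Delta$ to polynomials in $t$ of degree less than $\sigma$. The number of $\Bbbk$-linear conditions for $\partial$ to kill the minimal basis is at most
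$$N\big(h(\mathcal U)+\sigma\dim\mathcal U\big)\le3mN\sigma. \tag{12}$$

Choose $t_0\in\mathbb C$ at which $X$, $x_j$ and $w_j$ are regular, the $x_j$ are independent, and any more than $n/2$ of the $w_jB$ have rank $m$. Orders and leading coefficients below refer to expansions at $t_0$. The leading coefficients of the vectors of a $\mathbb K$-subspace span a $\Bbbk$-space of the same dimension.

The $\Bbbk$-space $\{fX:f\in\mathcal N_\sigma(\mathcal U)\}$ has dimension
$$\chi=\dim\mathcal N_\sigma(\mathcal U)-\dim\mathcal N_\sigma(\mathcal U+\mathcal G).$$
Its $\mathbb K$-span has dimension at most $\dim\mathcal G/(\mathcal G\cap\mathcal U)\le\ell$. Thus its elements have at least $\chi/\ell$ distinct orders. Choose $f_1,\dots,f_k\in\mathcal N_\sigma(\mathcal U)$, with $k\ge\chi/\ell$, such that the rows $f_iX$ have distinct orders. Let $\bar f_i\neq0$ be the leading coefficient of $f_iX$.

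For each $i$, at least $n/2$ of the numbers $\bar f_i\,(w_j(t_0)B)^\top$ are nonzero. Therefore the map
$$\zeta\in\Bbbk^n\ \longmapsto\ \Big(x_j(t_0)^\top\zeta\cdot\bar f_i\,(w_j(t_0)B)^\top\Big)_{j=1}^n$$
has rank at least $n/2$. Choose a subspace $\mathcal Z_i\subseteq\Bbbk^n$ of dimension at least $n/4$ such that no nonzero vector of $\mathcal Z_i$ is mapped into the space of leading coefficients of $\mathcal W$.

Let $\Delta=\sum_i\zeta_if_i$, with $\zeta_i\in\mathcal Z_i$ not all zero. The term of lowest order shows that the left-hand side of (11) is not in $\mathcal W$. So no such $\Delta$ satisfies the conditions counted in (12). Hence $kn/4\le3mN\sigma$, and
$$\chi\le12\gamma\ell\sigma.$$

Let $\mathcal S^+$ be the common kernel of the rows in $\mathcal N_\sigma(\mathcal U+\mathcal G)$. It contains $\mathcal U+\mathcal G$, has the same space $\mathcal N_\sigma$, and gives equality in (3). Applying (3) also to $\mathcal U$, we get
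$$\sigma\dim(\mathcal S^+/\mathcal U)+h(\mathcal S^+)\le h(\mathcal U)+\chi\le13\gamma\ell\sigma.$$
Thus $\dim\mathcal S^+/\mathcal U\le13\gamma\ell$. If $\sigma=1$, then $h(\mathcal S^+)=0$. Otherwise $\ell\sigma\le2h(\mathcal U)$, and so $h(\mathcal S^+)\le26\gamma\,h(\mathcal U)$.

Up to a signed permutation of the coordinates, $\mathcal G^\perp$ is the subspace associated with the plant $(A^\top,C^\top,B^\top)$ and the gain $K^\top$. Repeat the argument for $\mathcal G^\perp$ and $\mathcal U^\perp$, using the rank condition on the vectors $Cx_j$. The count (12) still applies, because a derivation that kills a basis of $\mathcal U$ preserves $\mathcal U^\perp$. Taking annihilators gives $\mathcal S^-\subseteq\mathcal U\cap\mathcal G$ with $\dim\mathcal U/\mathcal S^-\le13\gamma\ell$ and the same height bound. ∎

### 4.3 The bound

**Theorem 1.** *Let $m\le p$. Suppose that plants of order $n$ admit a coefficient formula, or an eigenvalue formula that does not hide modes. Then*
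$$n\le70\max\{p\sqrt m,\ (mp)^{7/8}\}\le70\,p\,m^{3/4}.$$

*Proof.* Since $N\le2p$, it suffices to exclude
$$n>35\max\{N\sqrt m,\ (mN)^{7/8}\}. \tag{13}$$

Under (13), a coefficient formula does not hide modes. Indeed, the $w_j$ form a basis and $B$ has rank $m$, so some $m$ of the vectors $w_jB$ are independent. Permutations of the $\lambda_j$ fix $K$ and permute the eigenspaces. Hence any $m$ of these vectors are independent. Likewise, any $p$ of the vectors $Cx_j$ are independent, and $n/2\ge p\ge m$. The preceding lemmas therefore apply in both cases.

Put $d=1225\gamma^2$ and $\ell=\lceil44\gamma\rceil\le45\gamma$. By (13), $d\le m$ and $d^4\le mN$. Also $\ell\le m$ and $n=mN/\gamma\ge1225\gamma N\ge4\ell N$.

Take an enclosure of height $h$ and width at most $d$. Lemmas 5 and 6 give a new enclosure of width at most $26\gamma\ell\le d$ and of height at most
$$\frac{208\gamma(N+d^3)}{n}\,h=\frac{208}{1225}\Big(\frac dm+\frac{d^4}{mN}\Big)h\le\frac h2.$$
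Start from $\mathcal S^-=\mathcal S^+=\mathcal G$ and iterate. Heights are nonnegative integers, so we reach an enclosure of height zero and width at most $d$. Lemma 4 gives $n\le d^2/4\le\sqrt{mN}$, which contradicts (13). ∎

Branching does not help to get around the theorem.

**Corollary 1.** *Let $m\le p$ and let $n$ violate (1). No algorithm that uses finitely many arithmetic operations and comparisons, with finitely many built-in real constants, computes an exact solution of (2) from $(A,B,C,a_1,\dots,a_n)$ on a nonempty open set of data.*

*Proof.* There are countably many computation paths, so one of them is followed on a Zariski dense set of data. The output along that path is a coefficient formula. ∎

## 5 Solution of Problem 2

The construction in this section is included only to show that Theorem 1 has the right order for $p\ge m^3$. No novelty is claimed for it.

**Theorem 2.** *Let $m\le p$, and let $\delta$ be an integer with $1\le\delta\le\sqrt m/6$. Then there is a real coefficient formula for $n=\delta p$.*

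*Proof.* Put
$$u=2\delta+1,\qquad k=\lceil2n/m\rceil,\qquad r=p-uk,\qquad n'=n-\delta-uk.$$
Then $u\le m/12$ and $uk\le9\delta^2p/m\le p/4$. It follows that
$$r\ge\max\{p/2+k,\ \delta+2k\},\qquad n'\ge\delta+2k.$$

*The linear system.* Let $P(s)$ be a $p\times N$ polynomial matrix of degree at most $\delta$, with first row $P_1$ and remaining rows $P'$. Take polynomial vectors $h_1,\dots,h_u$ of degree at most $k$ with $P'h_i=0$. Put $\psi_i=P_1h_i$ and $q_i=s^k-i$, and write
$$h_i=g_iq_i+H_i\,(1,s,\dots,s^{k-1})^\top$$
with $g_i,H_i$ independent of $s$. Fix an $N\times r$ matrix $X_0$. For an unknown $u\times r$ matrix $Y$, let
$$X(Y)=\big[\,H_1\ \cdots\ H_u\quad X_0+[g_1\ \cdots\ g_u]\,Y\,\big].$$
Modulo the columns of $PH_i$ over $\mathbb R(s)$, the vector $Pg_i$ equals $\psi_i/q_i$ times the first unit vector. Hence
$$\det PX(Y)=\det PX(0)+\sum_{i,l}Y_{il}\,\frac{\psi_i}{q_i}\,c_l, \tag{14}$$
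where $c_l$ is the cofactor of the entry $(1,uk+l)$ of $PX(0)$.

Call $P$ *good* if the following two conditions hold.

1. The map $h\mapsto P'h$ sends the vectors of degree at most $k$ onto those of degree at most $k+\delta$.
2. For some $h_i$ and $X_0$, the polynomials $\psi_ic_l/q_i$ span all polynomials of degree at most $n$.

By condition 1, the $h_i$ extend to rational functions of $P$ near a good matrix. So the good set is Zariski open, and on a dense part of it (14) gives a rational solution of $\det PX=\varphi$.

The good set is invariant under right multiplication by $GL_N$. If it is nonempty, it therefore contains a matrix with leading coefficient $[I\ \ 0]$, and so it contains the generic such matrix.

A generic plant of order $\delta p$ has a left fraction $L_1^{-1}L_2$ with $L_1$ monic of degree $\delta$. The map from the plant to $P=[L_1\ \ {-L_2}]$ is rational and has dense image among these matrices. Write the solution of $\det PX=\varphi$ as $X=[X_1^\top\ \ X_2^\top]^\top$ with $X_1$ square. The coefficient of $s^n$ gives $\det X_1=1$, and $K=X_2X_1^{-1}$ satisfies (2).

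*A good matrix exists.* Let $h_i$ equal $(1,s,\dots,s^k)^\top$ on the $i$-th block of $k+1$ coordinates, and zero elsewhere. Let $X_0$ consist of the next $r$ unit vectors. Let $L(s)$ be the $k\times(k+1)$ pencil with $s$ on the diagonal and $-1$ above it, and take
$$P'=[\,\Gamma_1L\ \cdots\ \Gamma_uL\quad W\quad W'\,].$$
Here $\Gamma=[\Gamma_1\cdots\Gamma_u]$ is general of degree $\delta-1$. The matrices $W,W'$ are general of degree $\delta$, with $r$ and $m-u$ columns respectively.

We use a standard fact about bundles on $\mathbb P^1$. Let $\mathcal F=\mathcal O(1)^a\oplus\mathcal O^{a'}$ have rank at least $p$. A general morphism $\mathcal F\to\mathcal O(\delta)^{p-1}$ is onto. Its kernel $\mathcal K$ is balanced, meaning that the degrees of its summands differ by at most one, and the embedding $\mathcal K\to\mathcal F$ is general. Indeed, $\operatorname{Ext}^1(\mathcal K,\mathcal F)=0$, so the embedding follows any deformation of $\mathcal K$, while the quotient $\mathcal O(\delta)^{p-1}$ is rigid.

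The kernel of $[\Gamma\ W\ W']$ has rank $m-u+1$ and degree $-n'$, so its summands have degree at least $-k$. The kernel of $L$ is $\mathcal O(-k)$. Both kernels have vanishing $H^1$ after twisting by $\mathcal O(k)$, which gives condition 1.

The kernel of $[\Gamma\ W]$ is $\mathcal O(-n')$. The last $r$ entries $c_l'$ of its generator are thus general polynomials of degree $n'$. On the $i$-th block we have $\det LH_i=\pm q_i$. So, up to nonzero scalars, $c_l=Qc_l'$ with $Q=q_1\cdots q_u$.

Choose $P_1$ so that $\psi_i=1$ for $i<u$ and $\psi_u=s^{\delta+k}$. Write $\mathcal P_j$ for the space of polynomials of degree at most $j$. The polynomials $Q/q_i$, $i<u$, span the space
$$q_u\cdot\operatorname{span}\{1,s^k,\dots,s^{(u-2)k}\}.$$
Multiplying the span on the right by $k$ consecutive monomials gives $(u-1)k$ consecutive monomials. Thus at most $n/(u-1)+k=p/2+k\le r$ monomials in $\mathcal P_{n'}$ suffice to generate $q_u\mathcal P_{n'+(u-2)k}$. The general polynomials $c_l'$ then suffice as well.

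This space has codimension $\delta+2k$ in $\mathcal P_n$. The polynomial $\psi_uQ/q_u$ has degree $n-n'$ and is coprime to $q_u$. Since $n'\ge\delta+2k$, its multiples by $\mathcal P_{n'}$ span the quotient. So do its multiples by $r\ge\delta+2k$ general polynomials. This proves condition 2. ∎

**Corollary 2.** *Let $n^\star(m,p)$ be the largest order that admits a coefficient formula. If $p\ge m^3$, then*
$$\tfrac1{12}\,p\sqrt m\ \le\ n^\star(m,p)\ \le\ 70\,p\sqrt m.$$

*Proof.* For $p\ge m^3$ we have $(mp)^{7/8}\le p\sqrt m$, so the upper bound is Theorem 1. For $m\ge36$, the lower bound is Theorem 2 with $\delta=\lfloor\sqrt m/6\rfloor$. For $m<36$, take $n=p$. Then $C$ is generically invertible, and Ackermann's formula applies to the first input. ∎

## Concluding remarks

We have shown that, when the numbers of inputs and outputs are both large, generic pole assignment by static output feedback has no Ackermann-type formula in almost all of its solvable range. For $p\ge m^3$, the largest order admitting such a formula has been determined up to an absolute constant.

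Two questions remain open. For $p<m^3$, the bounds $p\sqrt m$ and $(mp)^{7/8}$ do not meet. For $m=p$ they are $p^{3/2}$ and $p^{7/4}$, and the loss comes from the length and the degrees of the list in Step 1 of Lemma 5.

Eigenvalue formulas that hide modes are not bounded by our argument. Theorem 1 shows that a rational eigenstructure method can exceed (1) only by distributing the modes unevenly over the inputs or the outputs.
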